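\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hH}{\widehat{\mathcal{H}}}
\newcommand{\eps}{\varepsilon}

\title{Estimating Joint Graphon Entropy:\\
An Elementary Likelihood Proof for Multiplex Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dependence among the layers of a multiplex graph can be measured through joint graphon entropies. Skeja and Olhede estimate these entropies by fitting a block model, and derive a convergence rate from the theory of rate-optimal graphon estimation. We give a short, self-contained proof of their rate that needs no bound on the error of the fitted graphon. The estimator is essentially a maximized log-likelihood, and we compare it directly with the true log-likelihood. The proof covers any number of layers, allows edge probabilities to vanish, and yields explicit constants and a faster rate. The original statement requires one correction: we show that no estimator attains its confidence level $1-\exp(-C'n)$ unconditionally. We prove the original error bound with a confidence exponent of the best possible order, and with probability $1-e^{-n}$ conditionally on any typical latent vector.
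\end{abstract}

\noindent\textbf{\textit{Keywords---}} Joint graphon entropy, multiplex graphs, profile likelihood, network histogram, graphon mutual information.

\section{Introduction}

This paper gives an elementary proof of the convergence rate of the joint graphon entropy estimator of Skeja and Olhede~\cite{SO24}. Graphon mutual information, interaction information, total correlation, dual total correlation and $O$-information are linear combinations of joint entropies, so their estimation rests on this one result. For two layers generated by $\alpha$-H\"older graphons, Theorem~2 of~\cite{SO24} asserts that
\begin{equation}\label{eq:target}
|\hH(\bW)-\cH(\bW)|\le C\eps_n,
\qquad
\eps_n=\Big(n^{-2\alpha/(\alpha+1)}+\frac{\log n}{n}+\frac{1}{n^{\alpha}}\Big)^{1/2},
\end{equation}
with probability at least $1-\exp(-C'n)$.

The proof in~\cite{SO24} expands the logarithm, bounds the entropy error by the $L^2$ error of the fitted graphons, and invokes the estimation rates of~\cite{GLZ,KTV}. The single-layer analysis in~\cite{SO23} takes the same route, and we know of no proof that takes another. Most of the work then lies in the cited rates. Two further matters need attention on that route. The expansion requires probabilities bounded away from zero, and the rates of~\cite{GLZ,KTV} are proved for least squares, whereas the estimator maximizes a likelihood. Among related $L^2$ results, least squares for multiplex graphs is analyzed in~\cite{DO}, maximum likelihood with fitted probabilities restricted away from zero and one in~\cite{GK}, and multilayer histograms with oracle labels in~\cite{Song}.

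Our proof uses none of this theory. Up to $O(1/n)$, the estimator equals the negative maximized log-likelihood per pair of nodes, and three observations finish the argument. The maximized likelihood is never much smaller than the true likelihood, because a multiple of one block model dominates the true law pointwise. It is rarely much larger, because there are few possible fitted models and each has total mass one. Finally, the true negative log-likelihood is an average whose mean is the entropy. The only probabilistic inequalities needed are those of Markov and Jensen.

The probability attached to~\eqref{eq:target} in~\cite{SO24} cannot be proved as printed, because it is false when the latent variables are random, as they are in that paper. Proposition~\ref{prop:lower} shows that, for any estimator, the exponent can be at most of order $n\eps_n^2=o(n)$. We prove~\eqref{eq:target}, for the same estimator and under the same hypotheses, with probability $1-\exp(-n\eps_n^2)$. We also show that the printed level is valid conditionally on every latent vector outside a set of probability at most $\exp(-n\eps_n^2)$.

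The devices we combine are classical. The likelihood ratio bound is Barron's no-hypercompression inequality~\cite{Barron,Grunwald}. Counting fitted models is the method of types, applied to block models in~\cite{CWA}. Normalizing an upper envelope of a family of distributions is familiar from universal coding~\cite{Shtarkov}, grouping nodes by latent rank gives the oracle labels of~\cite{OW}, and averaging over matchings is due to Hoeffding~\cite{Hoeffding}. Closest in spirit is Janson's proof that the normalized Shannon entropy of an exchangeable graph converges to the graphon entropy~\cite[Theorem~D.5]{Janson}, of which~\cite{LM} gives a quantitative version. Those results concern the law of the graph and involve no estimator. Reading an optimized log-likelihood as an entropy estimate is also an established idea; see~\cite{GGMT} for Gaussian mixtures.

Section~\ref{sec:prelim} sets out the model. Section~\ref{sec:est} describes the estimator and states the results, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~I, with the main one contained entirely in Appendix~I.A.

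\section{Notation and preliminaries}\label{sec:prelim}

We observe $d\ge1$ simple undirected graphs on the node set $[n]$, where $n\ge2$. For each pair of nodes, $A_{ij}=A_{ji}\in\{0,1\}^d$ records which layers contain the edge $ij$, and $A=(A_{ij})_{i<j}$. Throughout,
\[
q=2^d,\qquad N=\binom n2\ge\frac{n^2}{4}.
\]
A probability vector $p$ on $\{0,1\}^d$ has entropy $H(p)=-\sum_s p(s)\log p(s)\in[0,\log q]$, with natural logarithms and $0\log0=0$.

\subsection{Multivariate graph limit model}

\begin{definition}[System of graphons~\cite{CJO,SO24}]
A system of graphons is a family $\bW=(p_s)_{s\in\{0,1\}^d}$ of symmetric measurable functions $p_s:(0,1)^2\to[0,1]$ with sum one. It generates $A$ as follows. The latent variables $\xi_1,\dots,\xi_n$ are independent and uniform on $(0,1)$. Given $\xi$, the $A_{ij}$, $i<j$, are independent with laws $P_{ij}=\bW(\xi_i,\xi_j)$.
\end{definition}

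For nonempty $J\subseteq[d]$, let $\bW_J$ be the marginal system of the layers in $J$, and let $W^{(J)}(x,y)$ be the probability under $\bW(x,y)$ that all these layers contain the edge. For $d=2$ we recover the bivariate system of~\cite{SO24}:
\[
\bW=\big(W^{(12)},\ W^{(1)}-W^{(12)},\ W^{(2)}-W^{(12)},\ 1-W^{(1)}-W^{(2)}+W^{(12)}\big).
\]

\begin{definition}[H\"older system]
For $0<\alpha\le1$, let $\mathcal F^\alpha(M)$ consist of the functions satisfying $|f(u)-f(v)|\le M|u-v|^\alpha$ for all $u,v\in(0,1)^2$. We call $\bW$ an $(\alpha,M)$-H\"older system if every $W^{(J)}$ belongs to $\mathcal F^\alpha(M)$.
\end{definition}

This is the hypothesis of~\cite{SO24}; an exponent above one would admit only constant functions. By inclusion--exclusion, each $p_s$ is a constant plus a signed sum of fewer than $q$ of the $W^{(J)}$. Therefore
\begin{equation}\label{eq:holder}
p_s\in\mathcal F^\alpha(qM)\qquad\text{for every }s.
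\end{equation}

\begin{definition}[Joint graphon entropy~\cite{SO24}]
The joint graphon entropy of $\bW$ is
\[
\cH(\bW)=\iint_{(0,1)^2}H(\bW(x,y))\,dx\,dy.
\]
\end{definition}

Its counterpart at the sampled latent positions is $\cH_\xi(\bW)=N^{-1}\sum_{i<j}H(P_{ij})$, which has mean $\cH(\bW)$.

\section{Estimation of joint graphon entropy and related measures}\label{sec:est}

\subsection{The block model estimator}

Fix $k$ group sizes with sum $n$ such that
\begin{equation}\label{eq:sizes}
2\le n_a\le 2n/k,\qquad a\in[k].
\end{equation}
The choice in~\cite{OW,SO24} satisfies this condition: there $n=hk+r$ with $h\ge2$ and $0\le r<h$, the last group has size $h+r$, and the others have size $h$. Let $\mathcal Z_k\subseteq[k]^n$ be the set of label vectors with the given group sizes. For $z\in\mathcal Z_k$, the \emph{block} $(a,b)$ consists of the unordered pairs of distinct nodes with labels $a$ and $b$.

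A label vector $z\in\mathcal Z_k$ and a symmetric array $\theta=(\theta_{ab})$ of probability vectors on $\{0,1\}^d$ define the block model
\[
Q_{z,\theta}(x)=\prod_{i<j}\theta_{z_iz_j}(x_{ij}).
\]
Let $(\hat z,\hat\theta)$ maximize $Q_{z,\theta}(A)$, with ties broken by any fixed rule, and put $\widehat Q=Q_{\hat z,\hat\theta}$. For fixed $z$, the maximizing $\theta_{ab}$ is the empirical distribution of the $A_{ij}$ in block $(a,b)$. Thus $\hat z$ is the profile likelihood labelling of~\cite{SO24}.

Divide $(0,1)$ into consecutive intervals $I_a$ of lengths $n_a/n$, and define
\[
\widehat\bW=\hat\theta_{ab}\ \text{ on }I_a\times I_b,
\qquad
\hH(\bW)=\cH(\widehat\bW).
\]
Block averaging commutes with inclusion--exclusion, so this is the estimator that~\cite{SO24} assembles from the histograms $\widehat W^{(J)}$.

\subsection{Convergence rate}

\begin{theorem}\label{thm:main}
Let $\bW$ be an $(\alpha,M)$-H\"older system, assume~\eqref{eq:sizes}, and put
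\[
\beta=4q^2Mk^{-\alpha}+19qk/n.
\]
\begin{enumerate}
\item[(a)] For every $t\ge1$, with probability at least $1-e^{-t}$,
\[
|\hH(\bW)-\cH(\bW)|\le\beta+7\sqrt{qt/n}.
\]
\item[(b)] For every $\xi\in(0,1)^n$, with probability at least $1-e^{-n}$ given $\xi$,
\[
|\hH(\bW)-\cH_\xi(\bW)|\le\beta+7\sqrt{q/n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The argument is given in Appendix~I.A.
\end{proof}

The cases $d=2$ and $d=3$ of the next statement are the bivariate and trivariate entropy bounds of~\cite{SO24}, with the confidence level corrected.

\begin{cor}\label{cor:rate}
Suppose in addition that $\frac12 n^{1/2}\le k\le2n^{1/(\alpha+1)}$, as holds for the choice $k=\lceil n^{1/(\alpha+1)}\rceil$ of~\cite{SO24}. Then~\eqref{eq:target} holds with $C=8q^2M+48q$
\begin{enumerate}
\item[(a)] with probability at least $1-\exp(-n\eps_n^2)$;
\item[(b)] with probability at least $1-e^{-n}$ given $\xi$, for every $\xi$ in the set
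\[
\Xi_n=\big\{\xi:|\cH_\xi(\bW)-\cH(\bW)|\le7\sqrt q\,\eps_n\big\},
\]
which satisfies $\Prb(\xi\in\Xi_n)\ge1-\exp(-n\eps_n^2)$.
\end{enumerate}
\end{cor}
\begin{proof}
The substitution is carried out in Appendix~I.B.
\end{proof}

\begin{remark}
The two terms of $\beta$ balance at $k\asymp n^{1/(\alpha+1)}$. At any fixed confidence level the error is then $O(n^{-\alpha/(\alpha+1)})$, so the last two terms in $\eps_n$ are unnecessary. For this $k$ we also have $\beta=o(\eps_n)$. Hence, once $n\ge n_0(\alpha,M,d)$, the proof of Corollary~\ref{cor:rate} gives the constant $C=15\sqrt q$, which does not depend on $M$.
\end{remark}

\subsection{The attainable confidence level}

A slightly unrepresentative sample of latent variables produces a graph that looks typical for a system with a different entropy. This limits the confidence of every estimator.

\begin{prop}\label{prop:lower}
Let $d=2$, $0<\alpha\le1$, $M>0$ and $\eta=\min(M,1)/16$. There is an $(\alpha,M)$-H\"older system $\bW_0$ with the following property. If $0<\delta\le\eta/36$ and an estimator $\widetilde\cH=\widetilde\cH(A)$ satisfies $\Prb_{\bW}(|\widetilde\cH-\cH(\bW)|\le\delta)\ge1/2$ for every $(\alpha,M)$-H\"older system $\bW$, then
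\[
\Prb_{\bW_0}\big(|\widetilde\cH-\cH(\bW_0)|>\delta\big)\ge\tfrac14\exp(-108\,n\delta^2/\eta^2).
\]
\end{prop}
\begin{proof}
The construction is given in Appendix~I.C.
\end{proof}

Take $\delta=C\eps_n$ for any constant $C>0$. For large $n$, every estimator violates~\eqref{eq:target}, on some H\"older system, with probability at least $\frac14\exp(-108C^2n\eps_n^2/\eta^2)$. Since $\eps_n\to0$, this eventually exceeds $\exp(-C'n)$ for every $C'>0$. The unconditional level printed in~\cite[Theorem~2]{SO24} is therefore unattainable, and the exponent in Corollary~\ref{cor:rate}(a) is optimal up to a constant factor.

\subsection{Estimation of multivariate graphon information measures}

Each measure named in the introduction, and each of its conditional versions, has the form $\Phi=\sum_Jc_J\cH(\bW_J)$, where $J$ runs over the nonempty subsets of $[d]$. One can estimate $\cH(\bW_J)$ by fitting the layers in $J$ on their own with $k$ groups, or by taking the entropy of the corresponding marginal of $\widehat\bW$. Let $\widehat\Phi$ be the estimator obtained in either way.

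\begin{cor}\label{cor:measures}
Under the hypotheses of Theorem~\ref{thm:main}, for every $t\ge1$, with probability at least $1-qe^{-t}$,
\[
|\widehat\Phi-\Phi|\le\big(\beta+7\sqrt{qt/n}\big)\sum_J|c_J|.
\]
\end{cor}
\begin{proof}
Both versions are treated in Appendix~I.D.
\end{proof}

\section{Conclusion}\label{sec:concl}

We derived the convergence rate of the joint graphon entropy estimator by comparing two likelihoods. The error has three sources: approximation by blocks, of order $k^{-\alpha}$; overfitting, of order at most $k/n$; and sampling, of order $\sqrt{t/n}$ at confidence $1-e^{-t}$. The last is unavoidable and determines the correct confidence level in~\eqref{eq:target}. The comparison never differentiates the entropy function, so vanishing cell probabilities require no separate treatment. In particular, the result covers the nested and \texttt{xor} constructions used in~\cite{SO24} to illustrate redundancy and synergy, whenever the underlying graphons are H\"older.

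\section*{Appendices}
\section*{I\quad Proofs}

\subsection*{I.A\quad Proof of Theorem~\ref{thm:main}}

Let $P(x)=\prod_{i<j}P_{ij}(x_{ij})$ be the law of $A$ given $\xi$, so that $P(A)>0$ almost surely. Put
\[
L=-\frac1N\log P(A),\qquad \widehat L=-\frac1N\log\widehat Q(A).
\]
Each $\hat\theta_{ab}$ is the empirical distribution of its block. Hence $\widehat L$ is the average of $H(\hat\theta_{\hat z_i\hat z_j})$ over $i\ne j$. The estimator is the average of the same quantity over all $(i,j)\in[n]^2$. The diagonal has weight $1/n$, so
\begin{equation}\label{eq:diag}
|\hH(\bW)-\widehat L|\le(\log q)/n.
\end{equation}

\paragraph{Step 1: the fit is never much worse than the truth.}
Fix $\xi$. Let $z\in\mathcal Z_k$ fill the groups in increasing order of $\xi_i$, and let $\ell_a$ be the difference between the largest and smallest latent values in group $a$. Then $\sum_a\ell_a\le1$. Let $\mu_{ab}$ be the law $P_{ij}$ of any one pair in block $(a,b)$, and define
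\[
\omega_{ab}=qM(\ell_a^\alpha+\ell_b^\alpha),
\qquad
\theta_{ab}(s)=\frac{\mu_{ab}(s)+\omega_{ab}}{1+q\omega_{ab}}.
\]
Each $\theta_{ab}$ is a probability vector. By~\eqref{eq:holder} and symmetry, every pair in block $(a,b)$ satisfies
\[
P_{ij}(s)\le\mu_{ab}(s)+\omega_{ab}\le e^{q\omega_{ab}}\theta_{ab}(s)
\qquad\text{for all }s.
\]
Take $s=A_{ij}$, multiply over all pairs, and use $Q_{z,\theta}(A)\le\widehat Q(A)$. Together with the concavity of $x^\alpha$ and $n_a/n\le2/k$, this gives
\begin{equation}\label{eq:approx}
\widehat L-L\le\frac qN\sum_{i<j}\omega_{z_iz_j}
=2q^2M\sum_a\frac{n_a}{n}\ell_a^\alpha
\le2q^2M\Big(\sum_a\frac{n_a}{n}\ell_a\Big)^{\alpha}
\le4q^2Mk^{-\alpha}.
\end{equation}

\paragraph{Step 2: the fit is rarely much better than the truth.}
Let $\mathcal Q$ be the nonrandom set of all laws that arise as $\widehat Q$ for some data array. Such a law is determined by a label vector and by at most $qk^2$ counts, one for each block and each $s$. Every count is an integer between $0$ and $(2n/k)^2$. Since $\log(1+x^2)\le x$ for $x\ge0$,
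\[
\log|\mathcal Q|\le n\log k+qk^2\log\big(1+(2n/k)^2\big)\le3qkn.
\]
Every member of $\mathcal Q$ has total mass one, so
\[
\E\bigg[\frac{\widehat Q(A)}{P(A)}\,\bigg|\,\xi\bigg]
\le\sum_{Q\in\mathcal Q}\E\bigg[\frac{Q(A)}{P(A)}\,\bigg|\,\xi\bigg]
=\sum_{Q\in\mathcal Q}\ \sum_{x:P(x)>0}Q(x)\le e^{3qkn}.
\]
By Markov's inequality, with probability at least $1-e^{-3n}$ given $\xi$,
\begin{equation}\label{eq:overfit}
L-\widehat L\le\frac{3qkn+3n}{N}\le\frac{18qk}{n}.
\end{equation}
Combining~\eqref{eq:diag}--\eqref{eq:overfit}, we obtain for every $\xi$
\begin{equation}\label{eq:compare}
\Prb\big(|\hH(\bW)-L|>\beta\ \big|\ \xi\big)\le e^{-3n}.
\end{equation}

\paragraph{Step 3: the true log-likelihood concentrates.}
The variable $L$ is the average of the $Y_{ij}=-\log P_{ij}(A_{ij})\ge0$, and
\[
\E[Y_{ij}\mid\xi]=H(P_{ij}),\qquad
\E[e^{Y_{ij}}\mid\xi]=\#\{s:P_{ij}(s)>0\}\le q.
\]
For $y\ge0$ and $|\lambda|\le1$, the exponential series gives $e^{\lambda y}\le1+\lambda y+\lambda^2e^y$. Thus any $Y\ge0$ with $\E e^Y\le q$ has $\E e^{\lambda Y}\le\exp(\lambda\E Y+q\lambda^2)$. An average $V$ of $m$ independent variables of this kind therefore satisfies
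\begin{equation}\label{eq:mgf}
\E e^{\lambda m(V-\E V)}\le e^{mq\lambda^2},\qquad|\lambda|\le1.
\end{equation}
Markov's inequality with $\lambda=\pm\delta/(2q)$ turns~\eqref{eq:mgf} into
\begin{equation}\label{eq:tail}
\Prb(|V-\E V|>\delta)\le2e^{-m\delta^2/(4q)},\qquad0<\delta\le2q.
\end{equation}

Conditionally on $\xi$, this applies to $V=L$, with $m=N$ and mean $\cH_\xi(\bW)$.

Unconditionally, take $m=\lfloor n/2\rfloor\ge n/3$. For a permutation $\sigma$ of $[n]$, let
\[
V_\sigma=\frac1m\sum_{l=1}^mY_{\sigma(2l-1)\sigma(2l)}.
\]
The terms involve disjoint pairs of nodes and are independent, so $V_\sigma$ satisfies~\eqref{eq:mgf} with mean $\cH(\bW)$. The average of $V_\sigma$ over all $\sigma$ is $L$. By convexity of the exponential, $L$ also satisfies~\eqref{eq:mgf}, and hence~\eqref{eq:tail}, with this $m$ and mean $\cH(\bW)$.

\paragraph{Combining the bounds.}
Put $\delta=7\sqrt{qt/n}$, with $t=1$ in part~(b). All the entropies lie in $[0,\log q]$, so we may assume $\delta\le\log q$. Since $\log q\le\sqrt q$, we then have $\delta\le2q$ and $t\le n$.

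In part~(a), $m\delta^2/(4q)\ge49t/12\ge3t$. By~\eqref{eq:compare} and~\eqref{eq:tail}, the failure probability is at most $e^{-3n}+2e^{-3t}\le e^{-t}$. In part~(b), $N\delta^2/(4q)\ge49n/16\ge3n$, and the failure probability is at most $3e^{-3n}\le e^{-n}$.\qed

\subsection*{I.B\quad Proof of Corollary~\ref{cor:rate}}

The range of $k$ gives $k^{-\alpha}\le2n^{-\alpha/2}\le2\eps_n$ and $k/n\le2n^{-\alpha/(\alpha+1)}\le2\eps_n$. Hence
\[
\beta+14\sqrt q\,\eps_n\le(8q^2M+38q+10q)\eps_n=C\eps_n.
\]
Part~(a) is Theorem~\ref{thm:main}(a) with $t=n\eps_n^2\ge n^{1-\alpha}\ge1$. For $\xi\in\Xi_n$, part~(b) follows from Theorem~\ref{thm:main}(b), the triangle inequality and $n^{-1/2}\le\eps_n$.

Finally, $\cH_\xi(\bW)=\E[L\mid\xi]$ inherits~\eqref{eq:mgf} from $L$, with $m=\lfloor n/2\rfloor$, by Jensen's inequality. Let $\delta=7\sqrt q\,\eps_n$. If $\delta>\log q$, then $\Xi_n$ contains every $\xi$. Otherwise~\eqref{eq:tail} gives $\Prb(\xi\notin\Xi_n)\le2e^{-3t}\le e^{-t}$.\qed

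\subsection*{I.C\quad Proof of Proposition~\ref{prop:lower}}

We use the standard two-point method; see~\cite[Chapter~2]{Tsybakov} for background. Let $w(x,y)=\frac14+\eta(x+y)\in[\frac14,\frac38]$, and define $\bW_0$ by
\[
W^{(1)}=w,\qquad W^{(2)}=\tfrac12,\qquad W^{(12)}=\tfrac12w.
\]
Then $H(\bW_0)=\log2-w\log w-(1-w)\log(1-w)$. On the range of $w$, its derivative with respect to $w$ is at least $\log\frac53>\frac12$.

Put $\gamma=18\delta/\eta\le\frac12$, and let $\phi$ be the quantile function of the density $f(x)=1+\gamma(2x-1)$ on $(0,1)$. Since $f\ge\frac12$, the map $\phi$ is $2$-Lipschitz. The distribution function is $x-\gamma x(1-x)\le x$, so $\phi(x)\ge x$. Moreover, $\int_0^1\phi(x)\,dx=\int_0^1xf(x)\,dx=\frac12+\frac\gamma6$.

Define $\bW_1(x,y)=\bW_0(\phi(x),\phi(y))$. In both systems, each $W^{(J)}$ changes by at most $4\eta\|u-v\|_\infty\le M|u-v|^\alpha$ between points $u,v\in(0,1)^2$. Both are therefore $(\alpha,M)$-H\"older, and
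\[
\cH(\bW_1)-\cH(\bW_0)\ge\frac\eta2\iint\big(\phi(x)-x+\phi(y)-y\big)\,dx\,dy=\frac{\eta\gamma}{6}=3\delta.
\]

Let $E$ be the event $|\widetilde\cH-\cH(\bW_1)|\le\delta$. On $E$ we have $|\widetilde\cH-\cH(\bW_0)|>\delta$. Sampling $A$ from $\bW_1$ is the same as sampling it from $\bW_0$ with independent latent variables of density $f$. The hypothesis and the Cauchy--Schwarz inequality now give
\[
\frac14\le\Prb_{\bW_1}(E)^2
=\Big(\E_{\bW_0}\Big[\mathbf 1_E\prod_{i=1}^nf(\xi_i)\Big]\Big)^2
\le\Prb_{\bW_0}(E)\Big(1+\frac{\gamma^2}{3}\Big)^n.
\]
The claim follows because $\gamma^2/3=108\delta^2/\eta^2$.\qed

\subsection*{I.D\quad Proof of Corollary~\ref{cor:measures}}

There are fewer than $q$ sets $J$. By a union bound, it suffices to establish the conclusion of Theorem~\ref{thm:main}(a) for the estimate of each $\cH(\bW_J)$. For separate fits, apply the theorem to $\bW_J$.

For marginals of the joint fit, let $A_J$ denote the layers in $J$. Write $L-\widehat L=D_1+D_2$, where
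\[
D_1=\frac1N\log\frac{\widehat Q(A_J)}{P(A_J)},
\qquad
D_2=\frac1N\log\frac{\widehat Q(A\mid A_J)}{P(A\mid A_J)}
\]
are formed from the marginal and conditional laws. If $\widehat Q$ is replaced by a fixed $Q\in\mathcal Q$, each ratio has mean at most one given $\xi$; here we set $Q(x\mid x_J)=0$ when $Q(x_J)=0$. The argument of Step~2 therefore gives $D_1,D_2\le18qk/n$ outside an event of probability at most $2e^{-3n}$. By~\eqref{eq:approx}, $D_1+D_2\ge-4q^2Mk^{-\alpha}$. Outside that event, then,
\[
|D_1|\le4q^2Mk^{-\alpha}+18qk/n.
\]
Marginals of empirical distributions are again empirical distributions, so~\eqref{eq:diag} holds for the marginal fit. This proves~\eqref{eq:compare} for the layers in $J$, with $2e^{-3n}$ on the right. Step~3 applies to $\bW_J$ unchanged. As before we may assume $t\le n$, and the total failure probability is at most $4e^{-3t}\le e^{-t}$.\qed

\end{document}
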